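# A Short Proof of the Monge Criterion for the $d$-Dimensional Transportation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1995, Bein, Brucker, Park, and Pathak extended a theorem of Hoffman from two dimensions to any number $d \ge 2$. They showed that, for a fixed real cost array, the northwest-corner rule solves the $d$-dimensional transportation problem for all positive supply-demand vectors with equal totals if and only if the array has the Monge property. The standard proofs of sufficiency either rearrange an optimal solution or construct a solution of the dual linear program. This paper gives a proof that does neither. We subtract the greedy solution from any competitor and repeatedly add a boundary plane of the difference to the plane next to it. No step increases the cost, and the last step leaves the zero array. We also prove necessity directly, using only positive integer supplies and demands.

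## 1 Introduction

Fix $d \ge 2$ and positive integers $n_1,\dots,n_d$. A *cell* is an integer vector $p=(p_1,\dots,p_d)$ with $1\le p_k\le n_k$ for each $k$. An instance of the $d$-dimensional transportation problem consists of a real cost array $C=\{c[p]\}$ and $d$ supply-demand vectors $A_k=(a_k[1],\dots,a_k[n_k])$, which have positive entries and a common total. The task is to find an array $X=\{x[p]\}$ that will

$$
\begin{aligned}
&\text{minimize} && c(X)=\sum_p c[p]\,x[p]\\
&\text{subject to} && \sum_{p\,:\,p_k=i}x[p]=a_k[i] && \text{for } 1\le k\le d \text{ and } 1\le i\le n_k,\\
& && x[p]\ge 0 && \text{for every cell } p.
\end{aligned}
$$

We call each set $\{p : p_k=i\}$ a *plane*, so the equations prescribe the *plane sums* of $X$.

The northwest-corner rule builds a feasible solution without looking at the costs. For $d=2$, Hoffman [7] determined the cost arrays for which this solution is always optimal. Bein, Brucker, Park, and Pathak [3, Theorem 4.1] did the same for every $d$: these are exactly the Monge arrays of Aggarwal and Park [1]. The sufficiency of the Monge property also appears in analysis and probability, in the rearrangement inequality of Lorentz [8] and in work of Tchen [12] and Carlier [5]. Queyranne, Spieksma, and Tardella [11] connected it with the polymatroid greedy algorithm of Edmonds [6]. The survey [4] covers the surrounding literature.

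Our contribution is a simpler proof of the theorem of [3]. In two dimensions, the idea is as follows. Subtract the greedy solution from another feasible solution. The difference has zero row and column sums, and its negative entries lie on the path taken by the rule. If that path begins with a step down, add the first row to the second and discard it. If it begins with a step to the right, do the same with columns. The result is a smaller array of the same kind, and the Monge property says that its cost is no larger. In the end only a zero remains, so the original difference had nonnegative cost. The argument is the same in $d$ dimensions.

Section 2 defines Monge arrays and staircases. Section 3 describes the earlier proofs and what we take from them. Section 4 contains our proof, which relies on no outside result, and Section 5 closes with two remarks.

## 2 Monge Arrays and Staircases

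We compare cells coordinatewise, and we write $p\wedge q$ and $p\vee q$ for their coordinatewise minimum and maximum. The $k$th unit vector is $e_k$, and $n=(n_1,\dots,n_d)$ is the last cell.

**Definition 2.1** The array $C$ is *Monge* if, for all cells $p$ and $q$,
$$
c[p\wedge q]+c[p\vee q]\le c[p]+c[q]. \tag{1}
$$

**Definition 2.2** A *staircase from $u$* is a sequence of cells that starts at $u$, ends at $n$, and at each step increases one coordinate by 1.

Every increasing sequence of cells lies on a staircase from $(1,\dots,1)$, since the gaps can be filled with unit steps. A staircase from $(1,\dots,1)$ meets every plane.

## 3 Earlier Proofs by Exchange and by Duality

This section serves only for comparison and credit. Most proofs of sufficiency follow one of two plans.

An *exchange* proof moves mass from two incomparable cells $p$ and $q$ to $p\wedge q$ and $p\vee q$. One such move may create new incomparable pairs. The proof therefore needs an extremal choice or a termination argument, and it must then identify the outcome with the greedy solution. In [3], this is done by taking the lexicographically last optimal solution, characterizing the greedy solution lexicographically, and finding an incomparable pair among $d$ suitably chosen cells. A common variant shows that some optimal solution is supported on a chain, and then that only one feasible solution is so supported.

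A *duality* proof assigns a price to each plane, so that at every cell of the greedy staircase the prices of the $d$ planes through it add up to its cost. It then shows, by induction or telescoping, that at every other cell they add up to at most the cost. Weak duality completes the proof. This is the method of Edmonds [6] and Lovász [9] for set functions, and of Queyranne, Spieksma, and Tardella [11] for arrays. Bach [2] presents both plans, and Nickel, Puerto, Ramoser, and Torrejon [10] give explicit formulas for the prices when $d=2$.

The duality proof is the closest relative of ours. By Farkas' lemma, our Lemma 4.1 is equivalent to the existence of such prices, so we do not claim its content as new. The staircase comes from that line of work. So does the use of (1) to compare parallel increments, which is the familiar property of decreasing differences [13]. What we add is the merging of planes, which we have not seen used to prove this theorem. It replaces the construction of prices, their verification, and weak duality by a single induction. Unlike an exchange proof, it needs neither the existence of an optimum nor any characterization of the greedy solution.

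For necessity, we use the same four-cell exchange as [3]. The test vectors in [3] may contain zeros, although the problem is posed there with positive entries. We avoid zeros, without a perturbation argument, by placing one unit on every cell of a staircase.

## 4 Our Proof for the $d$-Dimensional Transportation Problem

We first state the northwest-corner rule, called $\mathrm{GREEDY}_d$ in [3]. It starts with $X=0$ and the corner $u=(1,\dots,1)$, and it repeats the following round for as long as $u$ is a cell:

> Set $x[u]=\min_k a_k[u_k]$ and subtract this amount from each of $a_1[u_1],\dots,a_d[u_d]$. Then increase $u_k$ by 1 for every $k$ such that $a_k[u_k]$ is now zero.

Each round advances the corner, and the remaining vectors stay nonnegative with equal totals. When the corner leaves the array, one vector is exhausted, and hence all of them are. The output is therefore feasible. Since the corners increase, the output vanishes outside some staircase from $(1,\dots,1)$. These are the only facts about the rule that the proof of sufficiency uses.

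**Lemma 4.1** Let $C$ be Monge, let $S$ be a staircase from $u$, and let $Z=\{z[p]\}$ be a real array supported on the cells $p\ge u$. If every plane sum of $Z$ is zero and $Z$ is nonnegative outside $S$, then $c(Z)\ge 0$.

**Proof** We use induction on the length of $S$. If $S$ has just one cell, then $u=n$, and the plane sums force $Z=0$.

Otherwise, let $u+e_k$ be the second cell of $S$, and let $F=\{p\ge u : p_k=u_k\}$. The only cell of $S$ in $F$ is $u$, so $z[p]\ge0$ for all other $p\in F$. Form $Z'$ by moving the amount $z[p]$ from $p$ to $p+e_k$, for every $p\in F$.

The array $Z'$ is supported on the cells $p\ge u+e_k$. Its plane sums are zero, because each move preserves every coordinate but the $k$th, and the total moved from the plane $p_k=u_k$ to the next is $\sum_{p\in F}z[p]=0$. It is nonnegative outside the shorter staircase $S\setminus\{u\}$, because the only amount moved that can be negative is $z[u]$, which lands on that staircase. By induction, $c(Z')\ge0$.

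For $p\in F$, the cells $p$ and $u+e_k$ have minimum $u$ and maximum $p+e_k$. Thus (1) gives
$$
c[p]-c[p+e_k]\;\ge\;c[u]-c[u+e_k], \tag{2}
$$
with equality at $p=u$, the one cell of $F$ where $z[p]$ can be negative. Multiplying (2) by $z[p]$ and summing, we obtain
$$
c(Z)-c(Z')=\sum_{p\in F}z[p]\bigl(c[p]-c[p+e_k]\bigr)\;\ge\;\bigl(c[u]-c[u+e_k]\bigr)\sum_{p\in F}z[p]=0 .
$$
Hence $c(Z)\ge c(Z')\ge 0$. ■

**Theorem 4.2 (Bein, Brucker, Park, and Pathak [3])** Let $C$ be a real $n_1\times\dots\times n_d$ array. The northwest-corner rule returns an optimal solution for all positive vectors $A_1,\dots,A_d$ with equal totals if and only if $C$ is Monge.

**Proof** For the "only if" direction, take cells $p$ and $q$, and put $s=p\wedge q$ and $t=p\vee q$. We may assume $p\neq q$, so that $s\ne t$. Choose a staircase $S$ from $(1,\dots,1)$ through $s$ and $t$. Let $X$ be 1 on $S$ and 0 elsewhere, and let $A_1,\dots,A_d$ be its plane sums. These are positive integers, since $S$ meets every plane.

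On this input the rule returns $X$. Indeed, suppose that the corner is at $u\in S$ and that the remaining vectors count the cells of $S$ from $u$ onward, as is true at the start. If the next cell of $S$ is $u+e_k$, then $a_k[u_k]=1$, while $a_\ell[u_\ell]\ge2$ for $\ell\ne k$. The rule therefore places one unit at $u$ and moves to $u+e_k$, where the same supposition holds. At $n$ it places the last unit.

Now remove one unit from each of $s$ and $t$, and add one unit to each of $p$ and $q$. The result is feasible, because $(s_k,t_k)$ is a reordering of $(p_k,q_k)$ for every $k$. Since $X$ is optimal, $c[s]+c[t]\le c[p]+c[q]$, which is (1).

For the "if" direction, let $X$ be the output of the rule, let $S$ be a staircase from $(1,\dots,1)$ outside which $X$ vanishes, and let $Y$ be any feasible solution. Then $Y-X$ has zero plane sums and is nonnegative outside $S$. Lemma 4.1 gives $c(Y)-c(X)\ge0$. ■

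## 5 Concluding Remarks

Two further facts can be read off from the proof.

1. The "if" direction never uses strict positivity of the supplies and demands, while the "only if" direction uses only positive integers. Theorem 4.2 therefore holds whether the vectors $A_k$, with equal totals, range over nonnegative reals, positive reals, or positive integers.

2. The proof also recovers the known fact that the greedy solution is the only optimum when (1) is strict for all incomparable $p$ and $q$. In that case (2) is strict for every $p\in F$ other than $u$. If $c(Z)=0$ in Lemma 4.1, then $c(Z')=0$ as well, and $z[p]=0$ for all such $p$. The zero plane sum then gives $z[u]=0$. Thus $Z=Z'$, and $Z=0$ follows by induction.
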